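\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\col}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dom}{dom}

\title{Ordered resolution effectively simulates resolution\\ under every variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
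  Ordered (Davis--Putnam) resolution is the restriction of regular resolution in which all paths of a proof follow one common order of the variables. Buss and Yolcu proved that regular resolution effectively simulates resolution: a formula, together with a bound on the size of its smallest resolution refutation, can be translated into an equisatisfiable formula that has a short regular refutation. We give a translation whose output has a short ordered refutation for \emph{every} order of its variables, even one chosen by an adversary who sees the output. We also consider their question of whether the size bound can be withheld from the translation. The answer is negative for translations that are local, in a sense that allows each new variable to depend on $n/\log^{20} n$ of the $n$ original variables. For unrestricted translations the question remains open.
\end{abstract}

\noindent
{\small Keywords: \emph{resolution, ordered resolution, regular resolution, effective simulation, proof complexity}}

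\section{Introduction}

Two proof systems are usually compared by the sizes of their refutations of the same formula. A satisfiability algorithm, however, may rewrite its input before it looks for a refutation. The following comparison takes this freedom into account. We write $|\Gamma|$ for the number of symbols in a formula~$\Gamma$.

\begin{definition}[{\cite{PS10}}]\label{def:eff}
  An \emph{effective simulation} of a proof system~$Q$ by a proof system~$P$ is a map that sends a formula~$\Gamma$ and a number~$s$, in time $\poly(|\Gamma|+s)$, to a formula $f(\Gamma,s)$ with two properties.
  \begin{itemize}[itemsep=0pt]
  \item The formulas $\Gamma$ and $f(\Gamma,s)$ are equisatisfiable.
  \item If $\Gamma$ has a $Q$-refutation of size at most~$s$, then $f(\Gamma,s)$ has a $P$-refutation of size $\poly(|\Gamma|+s)$.
  \end{itemize}
  The simulation is \emph{strict} if $f$ does not depend on~$s$.\footnote{Buss and Yolcu also require the size bound of a strict simulation to be polynomial in $s$ alone. Our negative results hold under either convention.}
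\end{definition}

Several refinements of resolution are known to simulate it effectively:
\begin{itemize}[itemsep=0pt]
\item linear resolution~\cite{BP07,BJ16};
\item clause learning~\cite{HBPV08,BHJ08};
\item regular resolution, by the theorem of Buss and Yolcu~\cite{BY24}.
\end{itemize}
Ordered resolution is more restrictive than regular resolution, and it is exponentially weaker than resolution even when the best order is used for each formula~\cite{BEGJ00}. An algorithm has the further difficulty of committing to an order before it knows a refutation. This is so for the Davis--Putnam procedure. It is also so for clause learning with a fixed decision order and the decision learning scheme, which Mull, Pang, and Razborov~\cite{MPR19} showed to be equivalent to ordered resolution.

In this work we show that a translation can remove both obstacles. Theorem~\ref{thm:main} gives a single formula $f(\Gamma,s)$ that has an ordered refutation of size $\poly(|\Gamma|+s)$ for every order of its variables. The Buss--Yolcu translation does not have this property (Remark~\ref{rem:by}). We use their idea of giving each variable many copies, but we let a fingerprint of the assignment decide which variable is being copied. The price is a polynomial of much higher degree.

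Buss and Yolcu asked whether regular resolution \emph{strictly} effectively simulates resolution. A negative answer would imply $\mathsf{P}\neq\mathsf{NP}$, and we do not settle the question. Theorem~\ref{thm:strict} gives an unconditional negative answer for translations that come with a local reduction. Here local means that the reduction is computed by decision trees of depth $n^{1/3}/\log^6 n$, or by arbitrary functions of $n/\log^{20}n$ variables each. Allowing functions of all $n$ variables gives back the unrestricted question.

\section{Preliminaries}

Formulas are in conjunctive normal form, $\bot$ is the empty clause, and $[n]=\{1,\dots,n\}$. Logarithms are binary. The \emph{width} of a clause is its number of literals. The resolution rule derives $A\lor B$ from $A\lor x$ and $B\lor\overline{x}$, and $x$ is its \emph{pivot}. We regard a refutation as a directed acyclic graph whose edges lead from premises to conclusions. Its \emph{size} is its number of clauses, and its \emph{height} is the length of its longest path. It is \emph{regular} if no pivot repeats on a path. Every unsatisfiable formula in $n$ variables has a regular refutation, and such a refutation has height at most~$n$.

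\begin{definition}
  Let $\prec$ be a linear order on the variables. A refutation is \emph{$\prec$-ordered} if the pivots along each path are strictly decreasing in~$\prec$.
\end{definition}

We describe ordered refutations from the empty clause backwards, as branching programs in the manner of~\cite{LNNW95}.

\begin{definition}
  A \emph{scanner} for variables $z_1\prec\dots\prec z_N$ has state sets $Q_0,\dots,Q_N$, with $|Q_0|=1$, and transition functions $Q_{t-1}\times\{0,1\}\to Q_t$. All states are reachable. Each state carries a partial assignment, its \emph{record}, and the initial record is empty. If the bit~$b$ leads from a state in $Q_{t-1}$ with record~$\rho$ to a state with record~$\rho'$, then $\rho'\subseteq\rho\cup\{z_t\mapsto b\}$. The \emph{cost} of the scanner is $\max_t|Q_t|$.
\end{definition}

Two scanners can be run side by side by taking pairs of states and unions of records. This multiplies their costs.

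\begin{lemma}\label{lem:scanner}
  If every final record of a scanner of cost~$c$ falsifies a clause of~$\Phi$, then $\Phi$ has a $\prec$-ordered refutation of size at most $(N+1)c$.
\end{lemma}
\begin{proof}
  We label each state with a clause that its record falsifies, beginning with clauses of~$\Phi$ at the final states. Consider a state in $Q_{t-1}$. If the label of one of its two successors does not mention~$z_t$, we reuse that label. Otherwise we resolve the two labels on~$z_t$. The initial state receives~$\bot$. Each pivot is the greatest variable of both its premises, so pivots decrease along every path, also after repeated clauses are removed.
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:main}
  There is a map $f(\Gamma,h)$, computable in time $\poly(|\Gamma|+h)$, with the following properties.
  \begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item The formula $f(\Gamma,h)$ has width at most~$6$ and is equisatisfiable with~$\Gamma$.
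  \item If $\Gamma$ has a resolution refutation of size~$s$ and height at most~$h$, then for every linear order~$\prec$ on its variables, $f(\Gamma,h)$ has a $\prec$-ordered refutation of size $s\cdot\poly(|\Gamma|+h)$.
  \end{enumerate}
  In particular, taking $h=s$, ordered resolution effectively simulates resolution however the order is chosen.
\end{theorem}

Copies of the variables are enough when the order lists them in rounds, with one copy of each variable per round. An adversary can instead list all copies of the same variable together. To prevent this, we use a fingerprint of a prefix of the assignment to determine what each new variable is a copy of. Any order then contains enough rounds for all but polynomially many prefixes, which we call bad.

The refutation has two phases. The first follows the assignment down the tree of bad prefixes until it finds a prefix that is not bad, or a falsified clause. This pruning of a search tree by a sparse set goes back to Berman~\cite{Ber78} and Fortune~\cite{For79}. The second phase simulates the given refutation on the copies. The adversary must also be kept from placing the variables of the second phase before those of the first. For this reason each variable of $f(\Gamma,h)$ is the exclusive or of one bit of each kind.

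\subsection{Two scanners}

The first lemma is an ordered form of the argument of Buss and Yolcu~\cite{BY24}.

\begin{lemma}\label{lem:copies}
  Let $\Delta$ be a formula over $x_1,\dots,x_n$ with a refutation~$\Pi$ of size~$s$ and height at most~$H$. Let $z_1\prec\dots\prec z_{nH}$, and call $z_e$ a \emph{copy} of~$x_i$ if $e\equiv i\pmod n$. There is a scanner of cost $O(snH)$ each of whose final records either gives different values to two copies of one variable, or falsifies a clause of~$\Delta$ after each variable of that clause is replaced by one of its copies.
\end{lemma}
\begin{proof}
  The input consists of $H$ rounds of $n$ copies. Between rounds, the state is a clause~$C$ of~$\Pi$, and the record falsifies $C$ on the copies of the preceding round. At first $C=\bot$. If $C$ is an initial clause, the scanner ignores the rest of its input.

  Otherwise, during the next round it records the copies of the variables of~$C$ and of the pivot used to derive~$C$. If one of the former differs from the preceding copy of the same variable, it keeps only these two values and ignores the rest of its input. If not, the new values falsify a premise of~$C$. That premise becomes the state, and all other values are dropped. An initial clause is reached within $H$ rounds. At any time the state is determined by a clause, a round, and the value of the pivot if it has been read, or by the position and value of a mismatch.
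\end{proof}

The second lemma finds a path in a tree whose nodes arrive in an arbitrary order.

\begin{lemma}\label{lem:tree}
  Let $T$ be a rooted tree whose nodes are literals of distinct variables. For every order on these variables there is a scanner of cost at most $4|T|^2$ with the following property. Every final record assigns the root, and if it makes the root true, then it also
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item makes two distinct nodes of the same depth true, or
  \item makes some node~$v$ and all its ancestors true, and all children of~$v$ false.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The value of the root is kept separately. Let $\rho$ consist of the values of the other nodes read so far. Call a node~$v$ \emph{viable} if $\rho$ makes no node on the path from the root to~$v$ false, and makes no other node of depth at most that of~$v$ true. The root is viable, the parent of a viable node is viable, and a node that has ceased to be viable never becomes viable again.

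  Let $j$ be the greatest depth of a viable node. The scanner records the restriction of~$\rho$ to depths at most $j+1$. This restriction already shows that no node of depth $j+1$ is viable, so the next record can be computed from it and the next bit. As soon as the record contains two true nodes of the same depth, the scanner keeps only these and ignores all further nodes except the root.

  At a given time there are at most $|T|^2$ records of this last kind. Any other record is determined by a viable node of depth~$j$ and by the true node of depth $j+1$, if there is one. With the value of the root, this gives at most $4|T|^2$ states.

  Suppose that a final record makes the root true and does not satisfy~(a). Let $v$ be a viable node of depth~$j$. A true child of~$v$ would be the only true node at its depth, and so would be viable. Hence (b) holds for~$v$.
\end{proof}

\subsection{The translation}

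We begin by normalizing~$\Gamma$. Splitting long clauses with fresh variables gives an equisatisfiable formula~$\Gamma_3$ of width at most~$3$, from which each clause $C\in\Gamma$ can be derived in at most $|C|$ steps. The \emph{mirror image} $\widetilde{C}$ of a clause~$C$ is obtained by negating every literal. With one more fresh variable~$p$, let
\[
  \Delta=\{\,C\lor p,\ \widetilde{C}\lor\overline{p} : C\in\Gamma_3\,\}.
\]
This formula has width at most~$4$ and is closed under mirror images. It is equisatisfiable with~$\Gamma$. A refutation of~$\Gamma$ of size~$s$ and height at most~$h$ gives derivations of $p$ and of~$\overline{p}$, and hence a refutation of~$\Delta$ of size $O(s+|\Gamma|)$ and height at most $h+|\Gamma|+1$.

Name the variables of~$\Delta$ as $x_1,\dots,x_n$, adding unused ones to make $n$ a power of two. Put
\[
  H=h+|\Gamma|+n+1,\qquad L=nH.
\]
Let $q$ be the least power of~$8$ that is at least $(20nL)^{24}$, and let $\Lambda=q^{1/3}$. Then
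\begin{equation}\label{eq:q}
  400n^2\le q^{1/12},\qquad 4n^2L^2\Lambda^2<q,\qquad 4nL<q.
\end{equation}
Let $\FF$ be the field with $q$ elements. Since $n$ divides~$q$, we can fix a map $\iota\colon\FF\to[n]$ whose fibers have equal size.

The \emph{fingerprint} of a binary string~$u$ at $\beta\in\FF$ is the element $P_u(\beta)$, where $P_u(\beta)=0$ for the empty string and
\begin{equation}\label{eq:horner}
  P_{ub}(\beta)=\beta P_u(\beta)+b\qquad\text{for } b\in\{0,1\}.
\end{equation}
Thus $P_u(0)$ is the last bit of~$u$. Two distinct strings of the same length $j\le n$ have equal fingerprints at fewer than $n$ points, because their difference is a nonzero polynomial in~$\beta$ of degree less than~$n$. We write $x_{\le j}$ for the prefix of length~$j$ of a string~$x$.

The variables of $f(\Gamma,h)$ form a matrix. Its columns~$a$ and rows~$y$ index the following Boolean functions of $x\in\{0,1\}^n$.
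\begin{itemize}
\item There is a column~$\top$, with $X_\top(x)=1$. There is also a column $a=(j,\alpha,\beta,\sigma,\tau)$ for each $j\in[n]$ and $\alpha,\beta,\sigma,\tau\in\FF$, with
  \[
    X_a(x)=1\iff P_{x_{\le j}}(\alpha)=\sigma\ \text{ and }\ P_{x_{\le j}}(\beta)=\tau.
  \]
\item There is a row $y=(j,\beta,g)$ for each $j\in[n]$, each $\beta\in\FF$, and each polynomial~$g$ over~$\FF$ of degree less than~$40$, with
  \[
    Y_y(x)=x_i,\qquad\text{where } i=\iota\bigl(g(P_{x_{\le j}}(\beta))\bigr).
  \]
\end{itemize}
For each column~$a$ and row~$y$ there is a variable $Z[a,y]$, whose \emph{intended value} at~$x$ is $X_a(x)\oplus Y_y(x)$.

A string~$x$ \emph{realizes} a partial assignment to these variables if the assignment agrees with the intended values at~$x$. An assignment to at most six variables is \emph{forbidden} if there is a clause $C\in\Delta$ such that every $x$ realizing it falsifies $C$ or~$\widetilde{C}$. When $\Delta$ is nonempty, this includes the assignments that no $x$ realizes. The formula $f(\Gamma,h)$ contains, for each forbidden assignment, the clause that excludes exactly that assignment.

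This formula can be computed in polynomial time. There are $\poly(q)$ assignments to test. The intended value of a variable is determined by three fingerprints and one bit of~$x$, whose position is determined by the third fingerprint. To test an assignment against a clause~$C$, we enumerate all values of these fingerprints and bits and of the variables of~$C$. There are $\poly(q)$ possibilities. Each is a system of linear equations in~$x$ over the two-element field, and Gaussian elimination decides whether it has a solution.

\subsection{The refutation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $x$ satisfies~$\Delta$, then it realizes no forbidden assignment, so the intended values at~$x$ satisfy $f(\Gamma,h)$. We will show that if $\Delta$ has a refutation of size~$s'$ and height at most~$H$, then for every order~$\prec$ there is a $\prec$-ordered refutation of $f(\Gamma,h)$ of size $s'\cdot\poly(q)$. This gives~(ii). It also completes~(i), because an unsatisfiable $\Delta$ has a refutation of height at most $n\le H$.

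  Fix an order~$\prec$ on the variables $Z[a,y]$. By Lemma~\ref{lem:scanner}, it is enough to construct a scanner of cost $s'\cdot\poly(q)$ whose final records all contain forbidden assignments.

  \medskip\noindent\textbf{Step 1: Dividing the order between the phases.}
  Let $y_0$ be the row whose last variable comes earliest. Call a variable \emph{late} if it comes after all variables of row~$y_0$. Every other row contains a late variable.

  Fix $j\in[n]$ and $\beta\in\FF$. At least $q^{40}-1$ of the rows $(j,\beta,g)$ differ from~$y_0$, and there are $nq^4+1$ columns. By~\eqref{eq:q}, some column $a(j,\beta)$ therefore contains late variables in at least $2Lq^{35}$ of these rows. Take $2Lq^{35}$ such polynomials~$g$ and sort them by the position of $Z[a(j,\beta),(j,\beta,g)]$. Cut the sorted list into consecutive \emph{windows} $G_1,\dots,G_L$ of $2q^{35}$ polynomials each.

  Call $\tau\in\FF$ \emph{good for $(j,\beta)$} if each window~$G_e$ contains a polynomial~$g$ with $\iota(g(\tau))\equiv e\pmod n$, and \emph{bad} otherwise. We claim that fewer than $L\Lambda$ elements are bad for $(j,\beta)$.

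  If not, there is a set~$S$ of $\Lambda$ elements that all fail at the same window~$G_e$. For a uniformly random polynomial~$g$ of degree less than~$40$, let $K$ count the $\tau\in S$ with $\iota(g(\tau))\equiv e\pmod n$. This is a sum of $40$-wise independent indicators, with mean $\Lambda/n$. Expand the expectation of $(K-\Lambda/n)^{40}$ as a sum over $40$-tuples from~$S$. A tuple in which some element occurs exactly once contributes zero. The other tuples use at most $20$ distinct elements, so there are at most $20^{40}\Lambda^{20}$ of them, and each contributes at most~$1$. Hence
  \[
    \Pr[K=0]\le\frac{20^{40}\Lambda^{20}}{(\Lambda/n)^{40}}=\left(\frac{400n^2}{\Lambda}\right)^{20}\le q^{-5}.
  \]
  But $K=0$ throughout~$G_e$, which has probability $2q^{-5}$. This proves the claim.

  \medskip\noindent\textbf{Step 2: The tree of bad prefixes.}
  Call a string $u$ of length $j\in[n]$ \emph{bad} if $P_u(\beta)$ is bad for $(j,\beta)$ for every $\beta\in\FF$. There are fewer than $L\Lambda$ bad strings of each length. Indeed, given $L\Lambda$ of them, the inequality $n(L\Lambda)^2<q$ provides a point~$\beta$ at which their fingerprints are distinct, contrary to Step~1.

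  Let $U$ be the set of strings of length between $1$ and~$n$ whose nonempty proper prefixes are all bad. It contains at most $2L\Lambda$ strings of each length. Since $n^2(2L\Lambda)^2<q$, we can fix $\alpha\in\FF$ such that distinct strings of the same length in~$U$ have distinct fingerprints at~$\alpha$. For $u\in U$ and $\beta\in\FF$, define the column
  \[
    \col{u}{\beta}=\bigl(|u|,\alpha,\beta,P_u(\alpha),P_u(\beta)\bigr).
  \]
  These columns are distinct, by the choice of~$\alpha$.

  Enumerate $\FF$ as $\beta_1,\dots,\beta_q$. We arrange the columns just defined in a tree~$T$ with root~$\top$. Each $u\in U$ contributes a downward path $\col{u}{\beta_1},\dots,\col{u}{\beta_q}$. The parent of $\col{ub}{\beta_1}$ is $\col{u}{\beta_q}$, or $\top$ if $u$ is empty. We have $|T|\le1+2nL\Lambda q\le q^2$. At every leaf $\col{u}{\beta_q}$, either $|u|=n$ or $u$ is not bad.

  \medskip\noindent\textbf{Step 3: The first phase.}
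  For $m\in\{0,1\}$, let $T_m$ be the tree obtained from~$T$ by replacing each node~$a$ with the literal that says $Z[a,y_0]\oplus m=1$. Run the scanners of Lemma~\ref{lem:tree} for $T_0$ and~$T_1$ side by side, ignoring all other variables. They finish before any late variable is read.

  For exactly one~$m$, the resulting record makes the root of~$T_m$ true. From now on, truth of nodes refers to this~$T_m$. If $x$ realizes the recorded value of the root, then $Y_{y_0}(x)=m$, and so the intended truth value of each node~$a$ is $X_a(x)$. In each case below, $x$ denotes a string that realizes the recorded values of the root and of the nodes named in that case. The first case is outcome~(a) of Lemma~\ref{lem:tree}. The others cover outcome~(b), with $v$ the node it provides.

  \begin{description}
  \item[Case 1:] \emph{Two nodes of the same depth are true.} They specify different fingerprints at~$\alpha$ for the same prefix of~$x$. So no such $x$ exists.

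  \item[Case 2:] \emph{$v=\col{u}{\beta_q}$ is not a leaf, or $v=\top$ and $u$ is empty.} The children $\col{u0}{\beta_1}$ and $\col{u1}{\beta_1}$ are false, and $\col{u}{\beta_1}$ is true if $u$ is nonempty. Thus $x_{\le|u|}$ and~$u$ have the same fingerprints at $\alpha$ and~$\beta_1$. By~\eqref{eq:horner}, so do $x_{\le|u|+1}$ and~$ub$, where $b=x_{|u|+1}$. One of the children should then be true, so no such $x$ exists.

  \item[Case 3:] \emph{$v=\col{ub}{\beta_i}$ with $i<q$.} The child $\col{ub}{\beta_{i+1}}$ is false, and the ancestor $\col{u}{\beta_{i+1}}$ is true if $u$ is nonempty. Thus $x_{\le|u|}$ and~$u$ have the same fingerprints at $\alpha$ and~$\beta_{i+1}$. Since $v$ is true, \eqref{eq:horner} at~$\alpha$ gives $x_{|u|+1}=b$. Then \eqref{eq:horner} shows that the child should be true, so no such $x$ exists.

  \item[Case 4:] \emph{$v=\col{u}{\beta_q}$ with $|u|=n$.} The string~$u$ falsifies some $C\in\Delta$. For each of the at most four variables $x_i$ of~$C$, the node $\col{u_{\le i}}{0}$ is true, which forces $x_i=u_i$. So every such $x$ falsifies~$C$.

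  \item[Case 5:] \emph{$v=\col{u}{\beta_q}$ and $u$ is not bad.} Put $j=|u|$, and choose $\beta$ such that $\tau=P_u(\beta)$ is good for $(j,\beta)$. The node $\col{u}{\beta}$ is true, so every such $x$ has $P_{x_{\le j}}(\beta)=\tau$.
  \end{description}

  In Cases 1--4 the record contains a forbidden assignment to at most five variables, and the scanner ignores the rest of its input.

  \medskip\noindent\textbf{Step 4: The second phase.}
  In Case~5, choose for each $e\in[L]$ a polynomial $g_e\in G_e$ with $\iota(g_e(\tau))\equiv e\pmod n$, and put
  \[
    z_e=Z[a(j,\beta),(j,\beta,g_e)].
  \]
  These variables are late, and $z_1\prec\dots\prec z_L$. The scanner retains its state and record from the first phase, and runs the scanner of Lemma~\ref{lem:copies} for~$\Delta$ on $z_1,\dots,z_L$.

  Suppose that $x$ realizes the recorded values of the root and of $\col{u}{\beta}$. Then the intended value of~$z_e$ is $x_i\oplus c$, where $i\equiv e\pmod n$ and the bit $c=X_{a(j,\beta)}(x)$ does not depend on~$e$. So $x$ cannot also realize two unequal copies of one variable. If it realizes values that falsify a clause $C\in\Delta$ on copies, then $x$ falsifies $C$ when $c=0$ and $\widetilde{C}$ when $c=1$. In both outcomes of Lemma~\ref{lem:copies}, the final record therefore contains a forbidden assignment to at most six variables.

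  The cost of the whole scanner is at most $(4q^4)^2\cdot O(s'L)$, as required.
\end{proof}

\begin{remark}\label{rem:by}
  The translation of Buss and Yolcu adds copies of each variable and clauses that make them equivalent. Consider an order in which the copies of each variable are consecutive, and substitute each variable for its copies in an ordered refutation. A resolution on~$x$ is then needed only where the last copy of~$x$ leaves a clause, and no later pivot on that path is a copy of~$x$. The result is a regular refutation of the original formula. By the separation in~\cite{AJPU07}, their translation can therefore require exponential size under such an order.
\end{remark}

\section{Corollaries}

In this section $f$ is the map of Theorem~\ref{thm:main}.

\subsection{Strict simulations}

The map~$f$ needs only a bound on height, and for regular refutations such a bound is known in advance.

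\begin{corollary}\label{cor:strict}
  Ordered resolution strictly effectively simulates regular resolution under every variable order. Hence regular resolution strictly effectively simulates resolution if and only if ordered resolution does so under every variable order.
\end{corollary}
\begin{proof}
  A regular refutation of~$\Gamma$ has height at most~$|\Gamma|$, so the map $\Gamma\mapsto f(\Gamma,|\Gamma|)$ proves the first statement. For the second, strict simulations compose, and ordered refutations are regular.
\end{proof}

\subsection{Automatability}

A proof system is \emph{weakly automatable}~\cite{AB04} if some algorithm refutes every unsatisfiable~$\Gamma$, in a proof system of its choice, in time polynomial in $|\Gamma|$ and the size of the smallest refutation of~$\Gamma$ in the original system. Buss and Yolcu deduce that weak automatability of regular resolution implies that of resolution. Bell~\cite{Bel20} proved that automating ordered resolution is $\mathsf{NP}$-hard, but that result concerns algorithms that must output refutations in the system itself. For weak automatability, it is enough to handle formulas on which all orders are good.

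\begin{corollary}
  Suppose that an algorithm, given $\Phi$ and~$t$, runs in time $\poly(|\Phi|+t)$, accepts when $\Phi$ is satisfiable, and rejects when $\Phi$ has a $\prec$-ordered refutation of size at most~$t$ for every order~$\prec$. Then resolution is weakly automatable.
\end{corollary}
\begin{proof}
  Let $t(|\Gamma|+s)$ be the polynomial size bound that Theorem~\ref{thm:main} gives for $h=s$. For $s=1,2,\dots$, run the algorithm on $f(\Gamma,s)$ and $t(|\Gamma|+s)$. A rejecting computation is an efficiently checkable proof that $\Gamma$ is unsatisfiable. One occurs no later than when $s$ reaches the size of the smallest resolution refutation of~$\Gamma$.
\end{proof}

\section{The size parameter}

We now turn to the question of Buss and Yolcu. The following is a version, suited to wide clauses, of the usual reductions between falsified-clause search problems~\cite[Definition~4]{GHJ22}.

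\begin{definition}
  A \emph{reduction} from $\Gamma$ to~$\Phi$ is a family of functions of an assignment~$\xi$ to $\var(\Gamma)$. It has a Boolean function $T_y$ for each $y\in\var(\Phi)$ and a function $T_E$ for each clause $E\in\Phi$. The value $T_E(\xi)$ must be a clause of~$\Gamma$ that $\xi$ falsifies, or a literal of~$E$ that is true under $y\mapsto T_y(\xi)$. The reduction has \emph{depth}~$d$ if every function is computed by a decision tree of depth at most~$d$. It has \emph{locality}~$\ell$ if every function depends on at most $\ell$ variables.
\end{definition}

The Buss--Yolcu translation has a reduction whose depth and locality are at most the width of~$\Gamma$. At the other extreme, any two equisatisfiable formulas admit a reduction of locality $n=|\var(\Gamma)|$. If they are unsatisfiable, each $T_E$ outputs a falsified clause of~$\Gamma$. If they are satisfiable, the functions describe a fixed satisfying assignment of~$\Phi$.

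\begin{theorem}\label{thm:strict}
  For each of the settings below, there is an infinite family of unsatisfiable formulas~$\Gamma$, with $n$ variables and size $\poly(n)$, that has the following property. Let $s$ be the size of the smallest resolution refutation of~$\Gamma$. If $\Phi$ has size $\poly(n)$ and there is a reduction of the stated kind from $\Gamma$ to~$\Phi$, then every regular refutation of~$\Phi$ has size $(n+s)^{\omega(1)}$.
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item $\Gamma$ has constant width, and the reduction has depth $n^{1/3}/\log^6 n$.
  \item $\Gamma$ has width $O(\log n)$, and the reduction has locality $n/\log^{20}n$.
  \end{enumerate}
  Thus no translation that admits such reductions is a strict effective simulation of resolution by regular resolution.
\end{theorem}

The theorem places no computability condition on $\Phi$ or on the reduction. The closest earlier results are the supercritical trade-offs between size and height of G\"o\"os et al.~\cite{GMRS24} and de Rezende et al.~\cite{RFJNP24}. The former already rules out strict simulations in which $\Gamma$ can be recovered from~$\Phi$ by substituting literals for variables. We need a trade-off that survives reductions.

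For upper bounds we use the standard game in which a Prover asks for values of variables, may forget them, and wins on holding values that falsify a clause. If the Prover can force a win while holding at most $w$ values, then there is a refutation of width at most~$w$~\cite{Pud00,AD08}, and hence of size at most $(2n+1)^w$.

\begin{proposition}\label{prop:tradeoff}
  There is a constant~$c$ such that, for all integers $k,d\ge2$ and all even $r\ge cd$, there is a constant-width formula~$\Gamma$ with $n$ variables and $O(n)$ clauses, where $r\le n=O(rk^3d^2)$, for which the following hold.
  \begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item The Prover wins on~$\Gamma$ while holding $O(k^2d)$ values.
  \item If there is a reduction of depth~$d$ from $\Gamma$ to~$\Phi$, then every resolution refutation of~$\Phi$ has size at least $2^{r/c}$ or height greater than $2^k/r^2-2$.
  \end{enumerate}
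\end{proposition}

\subsection{The formula}

We use the graph ordering principle~\cite{SBI04} with $k$-bit labels. Its variables are hidden by additive secret sharing, much as in private circuits~\cite{ISW03}.

There is a constant $\gamma\in(0,1)$ such that, for all large even~$r$, some $3$-regular graph~$G$ on~$[r]$ has at least $\gamma|K|$ edges leaving every set~$K$ of at most $r/2$ vertices~\cite{Bol88}. Such a graph is connected. If $|B|\le\gamma r/4$, then $G-B$ has a component with more than $r/2$ vertices, since otherwise $\gamma(r-|B|)\le3|B|$. We call this component \emph{large}. Write $N(i)$ for the neighbors of~$i$, and $N[i]=N(i)\cup\{i\}$.

There are $m=rk$ \emph{cells} $(i,l)\in[r]\times[k]$. A \emph{value} of the cell $(i,l)$ consists of bits $p_j$ for $j\in N[i]$ and bits $q_j$ for $j\in N(i)$. Values of different cells are regarded as distinct. A labeling $z\colon[r]\to\{0,\dots,2^k-1\}$ \emph{induces} the value in which $p_j$ is the $l$th lowest bit of~$z_j$, and $q_j=1$ if and only if $z_j\bmod2^l<z_i\bmod2^l$. Induced values obey the recurrence
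\[
  q_j=1\iff p_j<p_i,\ \text{ or }\ p_j=p_i\text{ and }q_j'=1,
\]
where $q'_j$ is the corresponding bit at $(i,l-1)$, or $0$ if $l=1$. For $l=1$ we admit only values that obey the recurrence. For $l=k$ we admit only values in which some $q_j$ is~$1$.

The cells $(i,l-1)$ and $(i,l)$ are \emph{adjacent}, and two of their values \emph{conflict} if they violate the recurrence. For an edge $ij$, the cells $(i,l)$ and $(j,l)$ are adjacent, and two of their values conflict if they disagree on $p_i$ or~$p_j$. Each cell has at most $128$ values and at most five adjacent cells. A \emph{choice} is a set~$\sigma$ of values, at most one per cell, no two of which conflict. Its set of cells is $\dom\sigma$.

Let $w=\lfloor\gamma r/208\rfloor$, and take $c$ so large that $d\le w$ and $r/c\le w-1$. Let $D$ be the least odd integer that is at least $2^{53}dm/w$, so that $D=O(dk)$. The variables of~$\Gamma$ are the following.
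\begin{itemize}[itemsep=0pt]
\item A \emph{share} $S[a,s]$ for each value~$a$ and each $s\in[D]$.
\item A variable $F[a,b,s,t]$ for each ordered pair $(a,b)$ of conflicting values, each $s\in[D]$, and each $t\in[D-1]$. For $t\in\{0,D\}$ this symbol denotes~$0$.
\end{itemize}
The clauses of~$\Gamma$ express, each over its own variables, the following equations modulo~$2$, for all cells~$X$, all conflicting $a,b$, and all $s,t\in[D]$:
\begin{gather}
  \sum_{a\text{ a value of }X}S[a,s]=1,\label{eq:cell}\\
  F[a,b,s,t-1]+F[a,b,s,t]+F[b,a,t,s-1]+F[b,a,t,s]=S[a,s]\,S[b,t].\label{eq:grid}
\end{gather}
There are $O(mD^2)=O(rk^3d^2)$ variables. Write $\hat a=\sum_sS[a,s]$. Summing \eqref{eq:cell} over~$s$ shows that each cell has a value~$a$ with $\hat a=1$. Summing \eqref{eq:grid} over $s$ and~$t$ gives $\hat a\hat b=0$.

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}(i)]
  To \emph{read} a vertex~$i$, the Prover asks for all shares of the cells $(i,l)$. Unless an equation~\eqref{eq:cell} fails, it can pick in each of these cells a value~$a$ with $\hat a=1$. The bits~$p_i$ of the picked values spell a number~$z_i$.

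  Having read~$i$, the Prover reads its three neighbors. If no two picked values conflict, then $z_j<z_i$ for some neighbor~$j$. The Prover forgets everything except the shares at~$j$ and repeats. The numbers cannot decrease forever, so eventually it holds the shares of conflicting values $a,b$ with $\hat a=\hat b=1$.

  It now checks the equations~\eqref{eq:grid} for this pair, for $s=1,\dots,D$ in turn. From one $s$ to the next it keeps only the shares and the variables $F[b,a,t,s]$ for $t\in[D]$. No variable is asked twice during this check, so some equation fails. The Prover holds $O(kD)$ values throughout.
\end{proof}

\subsection{A switching lemma}

The \emph{block} $(X,s)$ consists of the variables $S[a,s]$ and $F[a,b,s,t]$ in which $a$ is a value of~$X$. The blocks partition the variables.

Let $\sigma$ be a choice, and let $\tau$ assign an element of~$[D]$ to each cell outside $\dom\sigma$. Define $\Omega(\sigma,\tau)$ as the set of total assignments such that
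\begin{itemize}[itemsep=0pt]
\item all equations~\eqref{eq:grid} hold;
\item $\hat a=1$ exactly for $a\in\sigma$;
\item \eqref{eq:cell} fails exactly when $X\notin\dom\sigma$ and $s=\tau(X)$.
\end{itemize}

We first check that $|\Omega(\emptyset,\tau)|$ is positive and independent of~$\tau$. The conditions on the shares are linear, and only their right-hand sides depend on~$\tau$. They are solved by taking one value~$a$ of each cell~$X$, setting $S[a,s]=1$ for $s\ne\tau(X)$, and setting all other shares to~$0$. Given any solution for the shares, \eqref{eq:grid} is a linear system in the remaining variables with a fixed coefficient matrix. It is solved by orienting each conflicting pair as $(a,b)$ and setting $F[a,b,s,t]=S[a,s]\sum_{t'\le t}S[b,t']$ and $F[b,a,t,s]=0$. We write $M$ for the common size of the sets $\Omega(\emptyset,\tau)$.

To \emph{toggle} a value~$a$ at~$s$ is to flip $S[a,s]$ and to add $\sum_{t'\le t}S[b,t']$ to $F[a,b,s,t]$, for all $b$ in conflict with~$a$ and all $t\in[D-1]$. This operation is an involution that changes only one block. It preserves~\eqref{eq:grid} provided that $\hat b=0$ for all $b$ in conflict with~$a$. Toggles of values that do not conflict commute. If $a$ is a value of $X\notin\dom\sigma$ and $\sigma\cup\{a\}$ is a choice, then toggling $a$ at $\tau(X)$ is a bijection from $\Omega(\sigma,\tau)$ to $\Omega(\sigma\cup\{a\},\tau)$. (We ignore the entries of~$\tau$ on cells of the choice.) Hence every set $\Omega(\sigma,\tau)$ has size~$M$.

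A \emph{restriction} is a pair $(\tau,\beta)$, where $\tau$ is defined on all cells and $\beta\in\Omega(\emptyset,\tau)$. There are $D^mM$ restrictions. For a choice~$\sigma$, let $\beta^\sigma\in\Omega(\sigma,\tau)$ be the result of toggling each $a\in\sigma$ at $\tau(X)$, where $X$ is the cell of~$a$. The variables in the block $(X,\tau(X))$ are \emph{live}, and $X$ is their cell. Under $\beta^\sigma$, a variable that is not live keeps its value from~$\beta$, and a live variable depends on~$\sigma$ only through the value chosen at its cell.

A choice~$\sigma$ \emph{satisfies} a conjunction of literals if $\dom\sigma$ contains the cells of all its live variables and $\beta^\sigma$ makes it true. A choice \emph{kills} a DNF if no choice extending it satisfies a term of the DNF. Both properties pass to larger choices.

For a DNF~$\Psi$ with ordered terms, the \emph{canonical procedure} starts from $\pi_0=\emptyset$. At stage~$i$ it stops if $\pi_{i-1}$ kills~$\Psi$. Otherwise, let $u_i$ be the first term satisfied by some extension of $\pi_{i-1}$, and let $K_i$ be the set of cells of live variables of~$u_i$ that lie outside $\dom\pi_{i-1}$. If $K_i$ is empty, then $\pi_{i-1}$ satisfies~$u_i$ and the procedure stops. If not, it asks for the values of all new cells in or adjacent to~$K_i$. The answers may be any that extend $\pi_{i-1}$ to a choice~$\pi_i$.

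The next lemma is a switching lemma in the sense of H{\aa}stad~\cite{Has86}. The proof adapts Razborov's encoding argument~\cite{Raz95}.

\begin{lemma}\label{lem:switch}
  Let $\Psi$ be a DNF whose terms have at most $d$ literals. For all but a $2^{1-w}$ fraction of the restrictions, every run of the canonical procedure asks for at most $6w$ cells.
\end{lemma}
\begin{proof}
  If the conclusion fails for $(\tau,\beta)$, then some run reaches a stage~$J$ with $e=|K_1|+\dots+|K_J|\ge w$. For $i\le J$, pick values $\sigma_i$ on~$K_i$ such that $\pi_{i-1}\cup\sigma_i$ is a choice that satisfies~$u_i$. Put
  \[
    \kappa_i=\pi_{i-1}\cup\sigma_i\cup\dots\cup\sigma_J.
  \]
  This is a choice. Each of its $\sigma_j$ is compatible with $\pi_{j-1}\supseteq\pi_{i-1}$, and for $j<j'$ the set $K_{j'}$ contains no cell in or adjacent to~$K_j$. Moreover, $u_i$ is the first term that $\kappa_i$ satisfies.

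  We encode $(\tau,\beta)$ by the following data.
  \begin{enumerate}[itemsep=0pt]
  \item The choice~$\kappa_1$, the values of~$\tau$ outside $\dom\kappa_1$, and $\beta^{\kappa_1}\in\Omega(\kappa_1,\tau)$.
  \item For each cell of each~$K_i$, the position in~$u_i$ of a live variable of that cell, and a bit that marks the last cell of~$K_i$.
  \item The answers that form $\pi_{J-1}$, of which there are at most~$6e$.
  \end{enumerate}

  Suppose that the decoder knows $\kappa_i$, $\beta^{\kappa_i}$, $\pi_{i-1}$, and $\tau$ outside $K_i\cup\dots\cup K_J$, as it does for $i=1$. It can test whether $\kappa_i$ satisfies a term, so it finds~$u_i$. Item~2 then reveals $K_i$ and the values of~$\tau$ on~$K_i$. If $i<J$, item~3 reveals~$\pi_i$. The decoder now knows $\tau$ on $\dom\pi_i$, since this set is disjoint from $K_{i+1},\dots,K_J$. It obtains $\beta^{\kappa_{i+1}}$ by toggling first the values in~$\sigma_i$ and then those in $\pi_i\setminus\pi_{i-1}$. After stage~$J$ it knows all of~$\tau$, and recovers $\beta$ from $\beta^{\kappa_1}$.

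  For a given~$e$, the number of codes is at most
  \[
    \binom{m}{e}128^e\,D^{m-e}M\cdot(2d)^e\cdot128^{6e}
    \le D^mM\left(\frac{3m}{w}\cdot\frac{2^{50}d}{D}\right)^e
    \le D^mM\,2^{-e}.
  \]
  Summing over $e\ge w$ proves the lemma.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}(ii)]
  Suppose that $\Phi$ has a refutation of size less than $2^{w-1}$ and height $h\le2^k/r^2-2$.

  We first describe an adversary, which plays like the robber of Seymour and Thomas~\cite{ST93}. We may ask it for values of cells and may forget them. As long as we hold at most $13w$ cells and ask at most $r(h+1)$ questions, the values held will form a choice.

  Let $B$ be the union of $N[i]$ over the cells $(i,l)$ held. Then $|B|\le52w\le\gamma r/4$. The adversary maintains a labeling~$z$ that induces all values held, and a vertex~$v$ in the large component of $G-B$, such that every vertex other than~$v$ has a neighbor with a smaller label. In particular, $z_v$ is the least label. Initially $v$ is arbitrary and $z_i=2^k-r+\operatorname{dist}(i,v)$. Forgetting a cell preserves these conditions.

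  A question enlarges $B$ to a set~$B'$, and the large component of $G-B'$ lies within that of $G-B$. The adversary takes a simple path $v=v_0,\dots,v_t$ in $G-B$ that ends in the large component of $G-B'$. It relabels each $v_j$ with $z_v-j$ and replaces $v$ by~$v_t$. Labels only decrease and those on~$B$ do not change, so the conditions are restored. It answers with the induced value, which is admitted because the new $v$ is not in~$B'$. The least label falls by less than~$r$ per question, so it stays at least $2^k-r-r^2(h+1)\ge0$.

  For a literal~$p$ of a variable~$y$ of~$\Phi$, let $\Psi_p$ be the DNF formed by the branches of~$T_y$ on which $p$ is true. For a clause~$E$, let $\Psi_E=\bigvee_{p\in E}\Psi_p$. By Lemma~\ref{lem:switch} and a union bound, we can fix a restriction for which the conclusion of that lemma holds for every $\Psi_E$ with $E$ in the refutation. To \emph{evaluate} a decision tree, we follow it according to $\beta^\pi$, where $\pi$ is the choice currently held, first asking for the cell of any live variable that we meet. This takes at most $d$ questions, and afterwards the choice held satisfies the branch followed.

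  We walk from $\bot$ to an initial clause. At each clause~$E$ we hold a choice of at most $6w$ cells that kills~$\Psi_E$. At $\bot$ the empty choice will do. Suppose that $E$ is derived from $A\lor y$ and $A'\lor\overline{y}$. Evaluate~$T_y$, and assume by symmetry that the result is~$0$. The choice held now kills~$\Psi_y$, since distinct branches contradict each other. It therefore kills $\Psi_{A\lor y}$. Run the canonical procedure for $\Psi_{A\lor y}$, answering from the values held or else by asking the adversary. The procedure cannot end by satisfying a term, because its final choice is contained in the one held. So it ends with a choice of at most $6w$ cells that kills $\Psi_{A\lor y}$. We forget all other cells and move to $A\lor y$.

  On reaching an initial clause $E\in\Phi$, evaluate~$T_E$. If the result is a literal~$p$ of~$E$, evaluate the tree of its variable too. Applying the definition of a reduction to $\beta^\pi$ shows that $\pi$ satisfies a term of~$\Psi_p$, although it kills~$\Psi_E$. If the result is a clause of~$\Gamma$, then $\beta^\pi$ falsifies that clause, and continues to do so when $\pi$ is extended. The clause cannot come from~\eqref{eq:grid}, so it comes from~\eqref{eq:cell} for some cell~$X$. But once we hold~$X$, the assignment $\beta^\pi$ satisfies all equations~\eqref{eq:cell} for~$X$. Both cases are contradictory.

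  We held at most $12w+d\le13w$ cells at a time. Each step, including the last, used at most $7w\le r$ questions. So the adversary was able to answer throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
  For (a), apply Proposition~\ref{prop:tradeoff} with $r$ large and even, $k=\lceil\log^2r\rceil$, and $d=\lfloor r/\log^6r\rfloor$. Then $r\le n\le r^3$, so the given reduction has depth~$d$. Part~(i) gives $s\le2^{O(k^2d\log n)}=2^{O(r/\log r)}$. A regular refutation of~$\Phi$ has height at most $|\Phi|=r^{O(1)}$, which is less than $2^k/r^2-2$. By part~(ii), its size is at least $2^{r/c}$.

  For (b), let $\lambda$ be large, and let $\Gamma_0$ be the formula of Proposition~\ref{prop:tradeoff} for $k=d=\lambda^2$ and $r=2\lambda^9$. It has $n_0=O(\lambda^{19})$ variables. We compose it with an indexing gadget and then apply a random restriction, as in~\cite{RFJNP24}. Replace each variable by $\lambda$ address bits and $\ell=2^\lambda$ data bits. For each clause of~$\Gamma_0$ and each setting of the addresses of its variables, let $\Gamma$ contain the clause saying that, under these addresses, the original clause holds for the addressed data bits.

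  The formula~$\Gamma$ has $n=n_0(\ell+\lambda)$ variables, width $O(\lambda)$, and size $2^{O(\lambda)}=\poly(n)$. Also $n/\log^{20}n\le\ell$. The Prover can imitate its strategy for~$\Gamma_0$ by asking for an address and then for the addressed bit. It holds $O(\lambda^7)$ values, so $s\le2^{O(\lambda^8)}$.

  Consider a reduction of locality~$\ell$ from $\Gamma$ to~$\Phi$. Fix the addresses uniformly at random, set the unaddressed data bits to~$0$, and identify the addressed bits with the variables of~$\Gamma_0$. A function of $\ell$ variables retains $d$ or more of them with probability at most $\binom{\ell}{d}\ell^{-d}\le1/d!$. The reduction has only $2^{O(\lambda)}$ functions, so for some addresses each retains fewer than $d$ variables. Any clause of~$\Gamma$ that is then falsified corresponds to a falsified clause of~$\Gamma_0$. We have thus obtained a reduction of depth~$d$ from $\Gamma_0$ to~$\Phi$. A regular refutation of~$\Phi$ has height $2^{O(\lambda)}<2^k/r^2-2$, and hence size at least $2^{r/c}=2^{\Omega(\lambda^9)}$.
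\end{proof}

If $\mathsf{P}=\mathsf{NP}$, a strict simulation can decide satisfiability and output a trivial formula. Raising the locality in Theorem~\ref{thm:strict}(b) to~$n$, even just for polynomial-time translations, would therefore prove $\mathsf{P}\ne\mathsf{NP}$. The theorem also says nothing about translations that use fingerprints of the whole assignment, as the one in Theorem~\ref{thm:main} does. This leaves the following form of the question of Buss and Yolcu.

\begin{question}
  Does some standard complexity assumption imply that regular resolution does not strictly effectively simulate resolution?
\end{question}

\end{document}
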